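# A sharp symmetry threshold for frozen states in the parallel dynamics of ±J Ising spin systems on directed random graphs with large finite degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel dynamics of Ising spins with unbiased ±J bonds, in zero field, on the directed random graphs of Mimura and Coolen, in which a fraction $\varepsilon$ of the inputs is reciprocated. The in-degrees have any distribution supported within a fixed factor of a large but finite mean $c$. We prove that frozen states appear at an explicit threshold $\varepsilon_c$, sharp as $c\to\infty$. For constant in-degree it equals $\sqrt{8\pi/c}$ if $c$ is odd and $\sqrt{18\pi/c}$ if $c$ is even. Below the threshold, at any positive temperature, the system leaves a fixed small neighbourhood of any initial state in a time independent of its size. Between the threshold and a constant independent of $c$, and at low positive temperature, exponentially many states stay frozen for exponentially long times.

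## 1. Introduction

Asymmetric interactions tend to destroy glassy order. Crisanti and Sompolinsky [1] found that any random asymmetry removes the finite-temperature spin-glass phase of a spherical model, and that the fully asymmetric Ising model is paramagnetic. Later numerical and mean-field work indicated that glassy behaviour can survive weak asymmetry [2, 3]; see [4] for a review. On finitely connected graphs the dynamics has been studied in [5–8].

Mimura and Coolen [8], extending [6], derived closed dynamical equations for graphs with a prescribed in-degree distribution and a symmetry parameter $\varepsilon$. For $\varepsilon=0$ they found no spin-glass solution, whatever the degree distribution. Their equations describe initial states that are independent of the disorder. We ask how far this conclusion can be strengthened: for which $\varepsilon$ is it true that *no* initial state stays frozen at *any* positive temperature?

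The closest earlier results count configurations that are stable without noise. In fully connected networks, the mean number of fixed points is exponentially large for every positive symmetry [9], with exponent $\varepsilon/\pi$ to first order [10]. Limit cycles on sparse graphs were counted in [11]. Treves and Amit [12] counted states whose local fields have a gap. For symmetric couplings the existence of such states was established by second moment arguments, with some numerical input, in [13, 14]. These results do not determine how much symmetry a sparse network needs in order to withstand thermal noise.

In this paper we answer that question for unbiased ±J bonds and large in-degrees of comparable size. The threshold balances the entropy gained from reciprocal links against the cost of removing all local fields of at most two bond units. Below it, we show that every nearly stationary configuration has enough weak fields to amplify thermal errors. Above it, for $\varepsilon$ up to a small constant, we prove that configurations with almost no weak fields exist and that they correct errors. Neither argument uses detailed balance.

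## 2. Model definitions and results

We use the ensemble of [8]. For each pair $i<j$, the variable $c_{ij}\in\{0,1\}$ equals 1 with probability $c/N$. With probability $\varepsilon$ the variable $c_{ji}$ is a copy of $c_{ij}$, and otherwise it is an independent sample. This law is conditioned on $\sum_jc_{ij}=k_i$ for all $i$, where the $k_i$ are drawn independently from a distribution $p(k)$ with mean $c$. Averages over $p$ are written $\langle\cdots\rangle$. We fix $\Lambda\ge1$ and assume throughout that
$$c/\Lambda\le k\le\Lambda c\qquad\text{whenever }p(k)>0 .$$

If $c_{ij}=1$, then $j$ is an *input* of $i$. A pair joined in at least one direction is a *link*, either *reciprocal* or *one-way*. Graph distances and cycles ignore directions. Each link carries a bond $Js_{ij}=Js_{ji}$, where $J>0$ and the $s_{ij}$ are independent fair signs.

Put $h_i(\sigma)=\sum_jc_{ij}s_{ij}\sigma_j$ and $b=\beta J/c$. The zero-field process of [8] can be written as
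$$\sigma_i(t+1)=\operatorname{sgn}[h_i(\sigma(t))+z_i(t)],\qquad \mathbb P(z_i(t)>x)=\frac1{1+e^{2bx}}, \tag{1}$$
with independent noise variables $z_i(t)$. Let $d(\sigma,\tau)$ be the fraction of sites where $\sigma$ and $\tau$ differ. We write "whp" for "with probability tending to one as $N\to\infty$", all other parameters being fixed.

For an integer $m\ge2$, let $w_m(k)$ be the number of integers $h\equiv k\pmod 2$ with $|h|\le m$. Define
$$\Gamma=\frac{\langle\sqrt k\rangle^2}{\pi c},\qquad \varepsilon_m=\frac1\Gamma\sqrt{\frac2\pi}\,\Big\langle\frac{w_m(k)}{\sqrt k}\Big\rangle,\qquad \varepsilon_c=\varepsilon_2 . \tag{2}$$
Since $w_2(k)$ is 2 for odd $k$ and 3 for even $k$, this gives the values in the abstract. In both theorems below, $\rho_0>0$ is an absolute constant.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $m\ge2$, and let $c\ge c_0(\Lambda,\delta,m)$. Suppose that $0<\beta<\infty$ and*
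$$\varepsilon\le(1-\delta)\varepsilon_m,\qquad e^{2b(m-2)}\le\sqrt c/(\ln c)^3 . \tag{3}$$
*Put $n=\lceil3\Lambda\beta J+\log_2c\rceil+6$. Then, in probability over the disorder as $N\to\infty$,*
$$\max_{\sigma(0)}\ \mathbb P\big[d(\sigma(t),\sigma(0))\le\rho_0\text{ for all }t\le n\big]\to0 .$$
*In particular (take $m=2$), this holds at every positive temperature if $\varepsilon\le(1-\delta)\varepsilon_c$.*

**Theorem 2.** *Fix $\delta\in(0,1)$. There are $\varepsilon_0>0$ and $c_0$, depending on $\Lambda$ and $\delta$, and an absolute constant $C_0$, with the following property. Suppose that*
$$c\ge c_0,\qquad(1+\delta)\varepsilon_c\le\varepsilon\le\varepsilon_0,\qquad C_0\ln c\le b<\infty .$$
*Then there is $a>0$ such that whp there exist at least $\exp[(1-\delta)\Gamma(\varepsilon-\varepsilon_c)N]$ configurations $\xi$, at mutual distances greater than $2\rho_0$, each satisfying*
$$\mathbb P\big[d(\sigma(t),\xi)\le1/c\text{ for all }t\le e^{aN}\ \big|\ \sigma(0)=\xi\big]\ge1-e^{-aN}. \tag{4}$$

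## 3. Disorder averages

### 3.1. The graph ensemble

Put $\bar\varepsilon=\max(\varepsilon,c^{-1/2})$, which is small under the hypotheses of either theorem. Constants $C$ and $O(\cdot)$ may depend on $\Lambda,\delta,m$. We write $o_N(1)$ for terms that vanish as $N\to\infty$, and $o(1)$ for terms that vanish as $\bar\varepsilon\to0$, uniformly for large $N$. The binary entropy function is $H$.

Let $R$ be the graph of reciprocal links, $r_i$ the degree of $i$ in $R$, and $d_i=k_i-r_i$. Appendix A shows that it suffices to prove whp statements in the following model. Given $R$, each node $i$ chooses $d_i$ one-way inputs independently and uniformly, each with its own sign. All disorder averages are taken in this model, at fixed typical $R$.

Call a node *exceptional* if it, or one of its neighbours in $R$, has $r_i>2\bar\varepsilon k_i$. Call it *regular* otherwise. Put $\lambda_i^0=\sqrt{2/(\pi d_i)}$ for regular nodes and $\lambda_i^0=0$ for the others. Let $L\ge100$ be an absolute integer constant, fixed in Appendix C. Appendix A also shows that the following hold whp.

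**(G1)** The fraction of exceptional nodes is at most $e^{-\sqrt c/C}$, and
$$\frac1N\sum_{ij\in R}\lambda_i^0\lambda_j^0=\Gamma\varepsilon+O(\bar\varepsilon^2),\qquad \frac1N\sum_iw_m(k_i)\lambda_i^0=\Gamma\varepsilon_m+O(\bar\varepsilon^2).$$

**(G2)** No node has more than $\ln N$ links. For fixed $\ell$, there are $o_N(1)N$ cycles of length $\ell$, and all but $o_N(1)N$ balls of radius $\ell$ are trees. The fraction of these balls with more than $B$ nodes is at most $(Cc)^\ell/B+o_N(1)$.

**(G3)** Every set $A$ with $|A|\le c^{-3L}N$ spans at most $(1+1/L)|A|$ links.

**(G4)** For every configuration $\xi$ and every set $A$ with $|A|\ge c^{-2/3}N$, all but $c^{-2/3}N$ regular nodes $i$ have at least $c|A|/(8\Lambda N)$ one-way inputs $j\in A$ with $\xi_is_{ij}\xi_j=1$.

We will use Finner's inequality [15] in the following form. If the links of $R$ carry independent variables, and $F_i\ge0$ depends only on those at $i$, then
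$$\mathbb E\prod_iF_i\le\prod_i\|F_i\|_2 . \tag{5}$$

### 3.2. Two nearby configurations

Let $z_i,z_i'$ be independent variables with a common continuous symmetric law. Let $\mathcal T,\mathcal T'$ be the corresponding update maps, as in (1).

Fix $\sigma,\tau$ at distance $\rho\ge2\Lambda/c$, and a regular node $i$. Let $F_i$ be the probability that $(\mathcal T\sigma)_i=(\mathcal T'\tau)_i=\sigma_i$, given the signs on $R$. We claim that
$$\|F_i\|_2\le\tfrac12-\kappa\sqrt\rho+C\bar\varepsilon \tag{6}$$
with an absolute $\kappa>0$.

Write $h_i(\sigma)=X+Y$ and $h_i(\tau)=X-Y$, where $Y$ collects the $\ell$ inputs at which $\sigma$ and $\tau$ differ. Given the inputs, $X$ and $Y$ are independent sums of fair signs. The function $\psi(h)=\mathbb E\operatorname{sgn}(h+z_i)$ is odd and nondecreasing, so
$$\mathbb EF_i=\tfrac14+\tfrac14\mathbb E[\psi(X+Y)\psi(X-Y)]\le\tfrac12-\tfrac14\mathbb P(|X|\le|Y|).$$
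Comparing both $|X|$ and $|Y|$ with $\max(1,\sqrt\ell/2)$ shows that, given $\ell$, the last probability is at least an absolute constant times $\sqrt{\ell/k_i}$. Since $\rho d_i\ge1$, we have $\ell\ge\rho d_i/2$ with probability bounded below. Hence $\mathbb EF_i\le\frac12-\kappa\sqrt\rho$.

Changing one reciprocal sign shifts each field by 2, and so changes $F_i$ by $O(c^{-1/2})$. The Efron–Stein inequality gives $\operatorname{Var}F_i=O(r_i/c)=O(\bar\varepsilon)$, which proves (6).

**Lemma 1.** *There are an absolute $\rho_0>0$ and $C_1=C_1(\Lambda)\ge1$ such that whp, over disorder and noise, all pairs with $C_1\bar\varepsilon^2\le d(\sigma,\tau)\le2\rho_0$ satisfy*
$$\max\{d(\mathcal T\sigma,\sigma),\,d(\mathcal T'\tau,\tau)\}>2d(\sigma,\tau).$$

*Proof.* If a pair at distance $\rho$ violates this, then $\sigma,\tau,\mathcal T\sigma,\mathcal T'\tau$ agree outside a set of $5\rho N$ nodes. By (5), (6) and (G1), the probability that such a pair exists is at most
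$$2^Ne^{N[H(\rho)+H(5\rho)]}\big(\tfrac12-\kappa\sqrt\rho+C\bar\varepsilon\big)^{(1-6\rho)N}.$$
Choose $C_1$ so that $C\bar\varepsilon\le\kappa\sqrt\rho/2$ and $\rho\ge2\Lambda/c$ throughout the range. Choose $\rho_0\le1/24$ so that $H(\rho)+H(5\rho)+6\rho\le\kappa\sqrt\rho/4$ for $\rho\le2\rho_0$. The bound is then at most $e^{-\kappa\sqrt\rho N/4}$, and we sum over at most $N$ values of $\rho$. ∎

This competition between $\sqrt\rho$ and $H(\rho)$ is familiar from the binary perceptron [16] and from gapped states [14].

### 3.3. One configuration

For fixed $\sigma$ and $e=ij\in R$, put $y_e=s_{ij}\sigma_i\sigma_j$. Then $\sigma_ih_i(\sigma)=S_i+D_i$, where $S_i=\sum_{e\ni i}y_e$ and $D_i$ is an independent sum of $d_i$ fair signs. We write $x=S/\sqrt c$.

Suppose that some regular nodes carry functions $g_i(S)\in[0,1]$ satisfying
$$2g_i(S)=1+\lambda_iS-\gamma_i+O(|x|^3+1/c),\qquad0\le\lambda_i\le\lambda_i^0,\quad\gamma_i=O(c^{-1/2}). \tag{7}$$
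Set $\lambda_i=0$ at the other nodes, and define
$$\theta_{ij}=\lambda_i+\lambda_j,\qquad u_i=2g_i(S_i)e^{-\lambda_iS_i}.$$
Then $\sum_i\lambda_iS_i=\sum_e\theta_ey_e$, and
$$\sum_e\ln\cosh\theta_e=\sum_{ij\in R}\lambda_i\lambda_j+\frac12\sum_ir_i\lambda_i^2+O(\bar\varepsilon/c)N, \tag{8}$$
$$u_i=1-\gamma_i-\tfrac12\lambda_i^2S_i^2+O\big((|x_i|^3+|x_i|c^{-1/2}+c^{-1})e^{C|x_i|}\big). \tag{9}$$

Whenever the $y_e$ are independent with means $O(c^{-1/2})$, the variable $x_i$ has mean $O(\bar\varepsilon)$ and is sub-Gaussian with variance parameter $O(\bar\varepsilon)$. Also $\mathbb ES_i^2=r_i+O(\bar\varepsilon^2c)$. Under any such law, (9) gives
$$\ln\|u_i\|_2=-\gamma_i-\tfrac12r_i\lambda_i^2+O(\bar\varepsilon^{3/2}). \tag{10}$$
Let $\mathbb E_\theta$ refer to the law with means $\tanh\theta_e$. From (5), (8) and (10),
$$\mathbb E\prod_i2g_i(S_i)=\prod_e\cosh\theta_e\ \mathbb E_\theta\prod_iu_i\le\exp\Big[\sum_{ij\in R}\lambda_i\lambda_j-\sum_i\gamma_i+O(\bar\varepsilon^{3/2})N\Big]. \tag{11}$$

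To verify (7) we use two standard estimates for a sum $D$ of $d$ fair signs, with $\Phi$ the normal distribution function:

- For $v\equiv d+1\pmod2$, $\mathbb P(D<v)=\Phi(v/\sqrt d)+O(1/d)$.
- For $v\equiv d\pmod2$, $\mathbb P(D=v)=\sqrt{2/(\pi d)}\,[1+O((1+v^2)/d)]$.

**Lemma 2.** *Let $\varepsilon\le(1-\delta)\varepsilon_m$, fix $C_2$, and let $c$ be large. There is $f=f(\Lambda,\delta,m)>0$ such that whp, over disorder and noise, every $\sigma$ with $d(\mathcal T\sigma,\sigma)\le C_2/c$ has at least $fN/\sqrt c$ nodes with $|h_i(\sigma)|\le m$.*

*Proof.* Fix $\sigma$ and the set of at most $C_2N/c$ nodes that are allowed to flip. Put $\zeta=\delta/4$. For regular $i$ outside that set, define
$$g_i(S)=\mathbb E\big[\mathbf 1\{S+D_i+z_i>0\}\,\zeta^{\mathbf 1\{|S+D_i|\le m\}}\big].$$
Rounding $z_i$ to the nearest point $\tilde z$ of $k_i+1+2\mathbb Z$ does not change the first indicator. Therefore
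$$2\mathbb P(S+D_i+z_i>0)-1=\mathbb E\big[2\Phi\big((S+\tilde z)/\sqrt{d_i}\big)-1\big]+O(1/c).$$
The expectation on the right is odd in $S$. Its slope at zero lies in $[0,\lambda_i^0]$, and its third derivative is $O(c^{-3/2})$.

By symmetry, the sum of $\mathbb P(h+z_i>0)$ over the allowed values $|h|\le m$ is $w_m(k_i)/2$. Hence (7) holds with $\gamma_i=(1-\zeta)w_m(k_i)\lambda_i^0$, uniformly in the noise law.

The probability that no other node flips, while fewer than $fN/\sqrt c$ nodes have $|h_i|\le m$, is at most $\zeta^{-fN/\sqrt c}\,\mathbb E\prod_ig_i$. We sum over $\sigma$ and the flipping set, and use (11) and (G1). The total is at most
$$\exp N\big[fc^{-1/2}\ln(1/\zeta)+\Gamma\varepsilon-(1-\zeta)\Gamma\varepsilon_m+O(c^{-3/4})\big].$$
This tends to zero if $f$ is small. ∎

## 4. Connectivity symmetry below the threshold

We now prove Theorem 1. Whp the disorder satisfies (G1)–(G4), and Lemmas 1 and 2 hold for the first $n$ update maps with noise probability $1-o_N(1)$. Fix such disorder. Suppose that, along a subsequence of sizes, some initial state $\xi$ has probability bounded below of staying within distance $\rho_0$ for $n$ steps.

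### 4.1. Confinement

On the staying event, the diameter of $\{\sigma(0),\dots,\sigma(t)\}$ never exceeds $2\rho_0$. By Lemma 1, once it reaches $C_1\bar\varepsilon^2\ge1/c$ it at least doubles at every step. It is therefore below $C_1\bar\varepsilon^2\le C/c$ up to time
$$n'=n-\lceil\log_2c\rceil\ge3\Lambda\beta J+5 .$$

The spin $\sigma_i(t)$ depends only on noise within distance $t$ of $i$. By (G2), $d(\sigma(t),\xi)$ has variance $o_N(1)$. After enlarging $C$, the bound $d(\sigma(t),\xi)\le C/c$ for $t\le n'$ thus holds with probability $1-o_N(1)$.

Call $i$ *wrong* at time $t$ if $\sigma_i(t)\ne\xi_i$, and put
$$\pi_i(t)=\mathbb P(\sigma_i(t)\ne\xi_i),\qquad\omega_i(t)=\mathbb P\big(\xi_ih_i(\sigma(t))\le m\big).$$
The confinement bound and Lemma 2 give
$$\sum_i\pi_i(t)\le\frac{CN}c\quad(t\le n'),\qquad\sum_i\omega_i(t)\ge\frac{fN}{2\sqrt c}\quad(t<n'). \tag{12}$$

### 4.2. Amplification of thermal errors

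Call a set $A$ *admissible* at time $t$ if $|A|\ge c^{-2/3}N$ and $\pi_j(t)\le c^{-1/4}$ on $A$. Its *mass* is
$$\mu=\frac{|A|}N\min_{j\in A}\pi_j(t)\le\frac Cc .$$
Given such a set at time $t<n'$, we construct one of mass at least $2\mu$ at time $t+1$.

Let $i$ be a regular node whose ball of radius $n+1$ is a tree, and which has the inputs in $A$ provided by (G4). We select a set $B$ of these inputs, with weights $a_j\le\pi_j(t)$:

- If their probabilities $\pi_j(t)$ sum to at most 1, take all of them, with $a_j=\min_{l\in A}\pi_l(t)$.
- Otherwise take a subset whose probabilities sum to a value in $[1/2,1]$, with $a_j=\pi_j(t)$.

Put $\Delta=\lceil\ln c\rceil$ and $\bar a=\sum_Ba_j$. In both cases $\bar a\ge c\mu/C$ and $a_j\le\bar a/(2\Delta)$.

Let $Y$ count the wrong nodes of $B$ at time $t$. These nodes are independent, because their links to $i$ are one-way and the ball is a tree. Thus $\mathbb P(Y\ge\Delta)\le1/\Delta!\le c^{-2}$. For $j\in B$, consider the event
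$$E_j=\Big\{\xi_i\sum_{l\ne j}c_{il}s_{il}\sigma_l(t)\le m-1\Big\}.$$

Reciprocal links can make $E_j$ depend on the past of $j$, but the dependence has a favourable sign. Choose signs $\eta_v$ on the tree with $\eta_i=\xi_i$ and $\eta_us_{uv}\eta_v=1$ on every link. Each $\eta_l\sigma_l(t)$, for $l$ an input of $i$, is then a nondecreasing function of the independent variables $\eta_vz_v(t')$. Since $\eta_j=\xi_j$, both $E_j$ and $\{j\text{ wrong}\}$ are decreasing events. By Harris's inequality [17] they are positively correlated.

If $j$ is wrong and $E_j$ holds, then $\xi_ih_i\le m-2$. Therefore
$$\Delta\,\mathbb P(\xi_ih_i\le m-2)\ge\sum_{j\in B}\mathbb P(j\text{ wrong},\,E_j,\,Y\le\Delta)\ge\sum_{j\in B}a_j\big[\mathbb P(E_j)-c^{-2}\big].$$
On the event $\{\xi_ih_i\le m,\ Y\le\Delta\}$, the event $E_j$ holds for every $j\in B$ that is not wrong. Those nodes have total weight at least $\bar a/2$. The last sum is thus at least $\bar a(\omega_i(t)-3c^{-2})/2$. By (1), whenever $\omega_i(t)\ge1/c$,
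$$\pi_i(t+1)\ge\frac{c\mu\,\omega_i(t)}{C\ln c}\,e^{-2b(m-2)} . \tag{13}$$

Discard the nodes for which (13) has not been established, and those with $\pi_i(t+1)>c^{-1/4}$. By (G1), (G2), (G4) and (12), they contribute $O(c^{-2/3})N$ to $\sum_i\omega_i(t)$. Divide the remaining nodes into dyadic classes according to $\omega_i(t)\in[1/c,1]$. By (12), one class $A'$ satisfies
$$|A'|\min_{i\in A'}\omega_i(t)\ge\frac N{C\sqrt c\,\ln c}.$$
This class is admissible at time $t+1$. By (13) and (3), its mass is at least
$$\frac{\sqrt c\,e^{-2b(m-2)}}{C(\ln c)^2}\,\mu\ge2\mu .$$

At time 1, every node is wrong with probability at least $\frac12e^{-2\Lambda\beta J}$. The nodes with $\pi_i(1)\le c^{-1/4}$ therefore form an admissible set of mass at least $\frac14e^{-2\Lambda\beta J}$. After $n'-1$ doublings the mass exceeds 1, which is impossible. This proves Theorem 1. ∎

## 5. Connectivity symmetry above the threshold

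### 5.1. Configurations without weak fields

Assume the hypotheses of Theorem 2. Jensen's inequality gives $\varepsilon_c\ge c^{-1/2}$, so $\bar\varepsilon=\varepsilon$. Put $\Sigma=\Gamma(\varepsilon-\varepsilon_c)\ge\varepsilon/C$.

Call $i$ *good* for $\sigma$ if $\sigma_ih_i(\sigma)\ge3$. Let $\Omega$ be the set of configurations for which all regular nodes are good. For regular $i$, take $g_i(S)=\mathbb P(S+D_i\ge3)$. Then (7) holds with $\lambda_i=\lambda_i^0$ and $\gamma_i=w_2(k_i)\lambda_i^0$. The usual lower bound for binomial tails gives
$$g_i(S)\ge e^{-C(1+x^2)}\qquad(|S|\le d_i/2). \tag{14}$$

We use a weighted second moment, in the spirit of [18]. With $t_e=\tanh\theta_e$ and products over regular nodes $i$, define
$$W(\sigma)=\prod_e(1+t_ey_e)\prod_i\frac{\mathbf 1\{i\text{ good}\}}{g_i(S_i)}=\prod_e\frac1{\cosh\theta_e}\prod_i\frac{2\cdot\mathbf 1\{i\text{ good}\}}{u_i}. \tag{15}$$
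Put $Z=2^{-N}\sum_\sigma W(\sigma)$. Averaging first over the one-way inputs gives $\mathbb EZ=1$.

By (9), (14) and the sub-Gaussian bound on $x_i$, we have $\ln\|1/u_i\|_2=\gamma_i+\frac12r_i\lambda_i^2+O(\varepsilon^{3/2})$. Hence (5), (8) and (G1) yield
$$\mathbb EW(\sigma)^2=\prod_e\frac1{\cosh\theta_e}\ \mathbb E_\theta\prod_i\frac2{u_i}\le2^Ne^{-N[\Sigma-O(\varepsilon^{3/2})]} . \tag{16}$$
In Appendix B we prove the following.

**Lemma 3.** $\mathbb EZ^2\le e^{o_N(1)N}$.

Let $M=\lceil e^{(1-\delta/2)\Sigma N}\rceil$. By Cauchy–Schwarz and (16),
$$\mathbb E\big[Z\,\mathbf 1\{|\Omega|<M\}\big]\le\big(M2^{-N}\mathbb EW^2\big)^{1/2}\to0 .$$
A second application of Cauchy–Schwarz, with Lemma 3, gives $\mathbb P(|\Omega|\ge M)\ge e^{-o_N(1)N}$.

We amplify this probability by concentration, as in [19, 13]. Let $X$ be the least integer such that at least $M$ configurations each have at most $X$ regular nodes that are not good. Given $R$, it is a function of at most $\Lambda cN$ independent links, and changing one link changes it by at most 2. Since $\mathbb P(X=0)\ge e^{-o_N(1)N}$, the bounded differences inequality implies $X=o_N(1)N$ whp.

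Apply Lemma 1 with noise uniform on $(-1,1)$, which cannot flip a good node. No two of these $M$ configurations have distance in $[C_1\varepsilon^2,2\rho_0]$. A ball of radius $C_1\varepsilon^2$ contains $e^{o(1)\varepsilon N}$ configurations. We can therefore select at least $e^{(1-\delta)\Sigma N}$ of them at mutual distances greater than $2\rho_0$.

### 5.2. Stability against thermal noise

Without noise, a good node needs two wrong inputs in order to flip. This alone does not give contraction, since a cycle of reciprocal links can keep itself wrong forever. Such cycles are broken by the noise. In Appendix C we use this to prove the following lemma, which completes the proof of Theorem 2.

**Lemma 4.** *Let $c$ be large, let $20L\ln c\le b<\infty$, and assume (G1)–(G3). There is $a>0$ such that, for large $N$, (4) holds for every $\xi$ for which all but $o_N(1)N$ regular nodes are good.*

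## 6. Discussion

For unbiased ±J bonds and large comparable degrees, the absence of frozen states extends from $\varepsilon=0$ up to $\varepsilon_c$, for all initial conditions, and no further. Just above $\varepsilon_c$ the low-temperature process has an exponentially long mixing time, although only a fraction $O(c^{-1/2})$ of the inputs is reciprocated. The factor $3/2$ between even and odd degrees persists as $c\to\infty$.

The theorems also give the order of the freezing temperature. Let $\varepsilon=A\varepsilon_c$ with fixed $A>1$, and let $c$ be large. Frozen states exist for $b\ge C_0\ln c$. Theorem 1 with $m=\lceil6A\rceil$ excludes them for $b\le\ln c/(30A)$. They therefore disappear at temperatures of order $J/(c\ln c)$. We conjecture that (3) gives the exact boundary to leading order, which would then be a staircase with steps at the $\varepsilon_m$.

Several questions remain open. Theorem 1 concerns states with overlap close to one, and does not exclude weaker partial freezing or limit cycles. Theorem 2 does not show that the frozen states are reached from the factorized initial conditions of [8], or that they dominate the stationary measure. It also does not cover $\varepsilon>\varepsilon_0$.

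## Appendix A. Properties of the graph ensemble

Let $u$ and $v$ be the probabilities of a reciprocal link and of a specified one-way link, each divided by the probability of no link. Then $Nu\to\varepsilon c$ and $Nv\to(1-\varepsilon)c$. With $K=\sum_ik_i$, a matrix with $M$ reciprocal links has weight proportional to $u^Mv^{K-2M}$.

Give node $i$ a set of $k_i$ half-links. Choose $M$ with probability proportional to
$$\frac{K!}{(K-2M)!\,2^MM!}\,u^M(Nv)^{K-2M}.$$
Form a uniform partial matching with $M$ pairs, and give each unmatched half-link an independent uniform source. Every matrix has $\prod_ik_i!$ representations. Conditioning on the absence of loops and multiple links thus gives exactly the ensemble of section 2.

The ratio of successive weights of $M$ is decreasing and crosses 1 at $2M/K=\varepsilon+o_N(1)$. Hence $2M/K\to\varepsilon$ in probability. The in-degrees are bounded, so the usual Poisson limit for loops and multiple links [20] shows that the conditioning event has probability bounded below. This justifies the reduction in section 3.1.

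In the local limit, $r_i$ is binomial with parameters $(k_i,\varepsilon)$. The in-degrees at the two ends of a reciprocal link are independent with law $kp(k)/c$. One-way out-degrees are Poisson with mean $(1-\varepsilon)c$. Chernoff's bound gives $\mathbb P(r_i>2\bar\varepsilon k_i)\le e^{-\sqrt c/(3\Lambda)}+o_N(1)$. Since $d_i=k_i(1-O(\bar\varepsilon))$ at regular nodes, (G1) follows from the law of large numbers. The statements in (G2) are the standard local properties of such a model.

For (G3), expose in turn the half-links of a set of $xN$ nodes. Each produces an internal link with conditional probability at most $Cx$. The expected number of violating sets of this size is at most
$$\big[(e/x)(Ccx)^{1+1/L}\big]^{xN}\le\big[Cc^2x^{1/L}\big]^{xN}.$$
The sum over $1\le xN\le c^{-3L}N$ tends to zero.

For (G4), fix $A$ with $|A|=xN$, and fix $\xi$ on $A$. Except with probability $2e^{-xd_i/16}$, a regular node $i$ has at least $xd_i/4$ one-way inputs $j\in A$ with each of the two signs of $s_{ij}\xi_j$. These events are independent over $i$. There are $e^{O(xN\ln c)}$ choices of $A$, its signs and a set of $\lceil c^{-2/3}N\rceil$ failing nodes. Each choice has probability at most $e^{-xNc^{1/3}/C}$, and a union bound finishes the proof.

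## Appendix B. Calculation of the second moment

By gauge invariance, $\mathbb EZ^2=2^{-N}\sum_\tau K(\tau)$, where $K(\tau)=\mathbb E[W(\mathbf 1)W(\tau)]=K(-\tau)$. Put $q=N^{-1}\sum_i\tau_i$ and $\rho=(1-q)/2$. It suffices to bound the contribution of each $q\ge0$ by $e^{o_N(1)N}$. Primes refer to the configuration $\tau$, so that $y'_{ij}=y_{ij}\tau_i\tau_j$.

**Large overlaps.** If $\rho\le\varepsilon^{3/2}$, we use $K(\tau)\le\mathbb EW^2$. By (16), and since $H(\rho)=o(1)\varepsilon$, the contribution is at most 1.

Now let $\varepsilon^{3/2}\le\rho\le2\rho_0$. Let $G_i$ be the probability that $i$ is good for both configurations, given the $y_e$. Equations (15) and (5) give
$$K(\tau)\le\prod_i\|4G_i/(u_iu_i')\|_2\le\prod_i4\big(\|G_i\|_2+C\varepsilon\big),$$
because $\|1/(u_iu'_i)-1\|_2=O(\varepsilon)$ by (9) and (14). If $\tau_i=1$, then (6) bounds $\|G_i\|_2$, on taking noise uniform on $(-1,1)$. The contribution is therefore at most
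$$2^Ne^{N[H(\rho)+C\varepsilon]}\big(\tfrac12-\kappa\sqrt\rho+C\varepsilon\big)^{(1-2\rho)N}\le1,$$
by the choice of $\rho_0$ and because $\varepsilon=o(1)\sqrt\rho$.

**An exact representation.** Averaging over the one-way inputs gives
$$K(\tau)=I(\tau)\,\mathbb E^\tau\prod_i\chi_i(q\tau_i),\qquad I(\tau)=\prod_{ij\in R}(1+t_{ij}^2\tau_i\tau_j). \tag{B1}$$
Under $\mathbb E^\tau$ the $y_e$ are independent, with laws proportional to $(1+t_ey_e)(1+t_ey_e')$. Their means, and those of the $y'_e$, are $O(c^{-1/2})$. For exceptional nodes $\chi_i=1$. For regular nodes,
$$\chi_i(v)=\frac{\mathbb P(S_i+D\ge3,\ S_i'+D'\ge3)}{g_i(S_i)g_i(S'_i)},$$
where the probability is over a sum $(D,D')$ of $d_i$ independent pairs of fair signs with correlation $v$.

The Fourier–Walsh expansion shows that $\chi_i$ is a polynomial with $\chi_i(0)=1$. By Parseval's identity and (14), $|\chi_i(v)|\le e^{C(1+x_i^2+x_i'^2)}$ for complex $|v|\le1$. The polynomials $\mathbb E^\tau\chi_i(v)^2$ are thus uniformly bounded on the unit disc.

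As $\varepsilon\to0$ we have $c\to\infty$, and $x_i,x'_i\to0$ in probability. The bivariate central limit theorem and uniform integrability give
$$\mathbb E^\tau\chi_i(v)^2=(1+\varphi(v))^2+o(1),\qquad\varphi(v)=\tfrac2\pi\arcsin v, \tag{B2}$$
uniformly over regular $i$, all $\tau$ and $v\in[-1,1]$.

Let $\mathcal D(q\|v)$ be the relative entropy between sign variables with means $q$ and $v$. Then
$$\frac1N\sum_{i=1}^N\ln(1+\varphi(q\tau_i))=\mathcal D(q\|0)-\mathcal D(q\|\varphi(q)). \tag{B3}$$
For small $q$ this equals $(2/\pi-2/\pi^2)q^2+O(q^4)$. Fix an absolute $q_0\in(0,1/2)$ such that it is at most $0.44q^2$ for $q\le q_0$.

**Intermediate overlaps.** Let $q_0\le q\le1-4\rho_0$. We have $I(\tau)\le e^{C\varepsilon N}$, and at most $2^Ne^{-N\mathcal D(q\|0)}$ configurations have overlap $q$. By (5) and (B1)–(B3), the contribution is at most $\exp N[o(1)-\mathcal D(q\|\varphi(q))]$. This is at most 1, since $\varphi(q)<q$ on $(0,1)$.

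**Small overlaps.** Let $q\le q_0$. Here the error must be proportional to $q^2$. By Vitali's theorem, (B2) also holds for the first two derivatives on $[-1/2,1/2]$. On that interval, therefore,
$$\tfrac12\ln\mathbb E^\tau\chi_i(v)^2=\ln(1+\varphi(v))+v\,m_i(\tau)+o(1)v^2,$$
where $m_i(\tau)=\mathbb E^\tau\,\partial_v\chi_i(0)-2/\pi=o(1)$. For exceptional nodes the same identity holds with $m_i=-2/\pi$ and error $O(v^2)$. With $Q(\tau)=\sum_i\tau_im_i(\tau)$, inequality (5) gives
$$K(\tau)\le I(\tau)\exp\big[qQ(\tau)+(0.44+o(1))q^2N\big]. \tag{B4}$$

We next bound the effect of one spin on $Q$. For regular $i$ we have $\partial_v\chi_i(0)=A(S_i)A(S'_i)$, where
$$A(S)=\frac{\sqrt{d_i}\ \mathbb P(\tilde D\in\{2-S,3-S\})}{2g_i(S)}$$
and $\tilde D$ is a sum of $d_i-1$ fair signs. The numerator and denominator are bounded, and change by $O(c^{-1/2})$ when $S$ changes by 2.

Fix a link $e=ij\in R$, and write $A(S_i)=A_0+A_1y_e$ and $A(S_i')=A_0'+A_1'y_e'$, with coefficients independent of $y_e$. By (14), the $L^2$ norms of $A_0,A'_0$ are $O(1)$ and those of $A_1,A_1'$ are $O(c^{-1/2})$. Flipping $\tau_j$ leaves $\mathbb E^\tau A_0A_0'$ unchanged. Each of the other three terms has expectation $O(1/c)$. So $m_i$ changes by $O(1/c)$.

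It follows that flipping $\tau_j$ changes $Q$ by $o(1)$ if $j$ is regular, and by $O(1)$ otherwise. Also $Q(-\tau)=-Q(\tau)$.

Let $\nu\propto I$ be the associated zero-field Ising measure. A link with $t_e\ne0$ has a regular endpoint, so both of its endpoints have $r_i\le2\varepsilon k_i$. Hence $\sum_{e\ni i}t_e^2=O(\varepsilon)$ for every $i$. Dobrushin's influence matrix is thus dominated by a symmetric matrix $\mathsf C$ with row sums $O(\varepsilon)$.

If $F$ has oscillation at most $a_j$ in $\tau_j$, then
$$\mathbb E_\nu e^{F-\mathbb E_\nu F}\le\exp\Big[\frac{1+O(\varepsilon)}8\sum_ja_j^2\Big]. \tag{B5}$$
To see this, reveal the spins in turn, as in [21]. By Dobrushin's comparison theorem [22, Theorem 8.20], the $j$th martingale increment lies in an interval of length $[(1-\mathsf C)^{-1}a]_j$. Hoeffding's lemma then gives (B5).

Applying (B5) to multiples of $\sum_i\tau_i$ and of $Q$, both of mean zero, gives
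$$\nu(\text{overlap}=q)\le e^{-(1/2-o(1))q^2N},\qquad\mathbb E_\nu e^{100qQ}\le e^{o(1)q^2N}.$$
Hölder's inequality with exponents $100/99$ and $100$, together with (B4), bounds the contribution of $q$ by
$$e^{(0.44-0.495+o(1))q^2N}\ 2^{-N}\sum_\tau I(\tau)\le2^{-N}\sum_\tau I(\tau).$$

The last expression is the sum of $\prod_et_e^2$ over subgraphs of $R$ with all degrees even. Each such subgraph is an edge-disjoint union of cycles. The sum is therefore at most $\exp\big(\sum_{\text{cycles}}\prod_et_e^2\big)$. Cycles of length $\ell$ contribute at most $N(C\varepsilon)^{\ell-1}$ to the exponent, and by (G2) they contribute $o_N(1)N$ for each fixed $\ell$. The exponent is thus $o_N(1)N$, which proves Lemma 3. ∎

## Appendix C. Stability of the frozen states

Put $\rho=c^{-3L}/5$ and $n=\lceil e^{3b}\rceil$, and suppose that $d(\sigma(0),\xi)\le\rho$. We show that, except with probability exponentially small in $N$, the distance stays below $5\rho$ for $n$ steps and is again at most $\rho$ at time $n$. Iterating this statement proves Lemma 4.

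**Typical noise.** Write $\zeta_i(t)=\xi_iz_i(t-1)$ for $1\le t\le n$. Say that $i$ is *marked* at time $t$ if $|\zeta_i(t)|>1$. Let $F$ be the set of nodes that violate at least one of the following conditions.

- (a) The node $i$ is good for $\xi$, lies on no cycle of length at most $L$, and has at most $c^{8L}$ nodes within distance $4L$.
- (b) $\zeta_i(t)>-3$ for all $t$.
- (c) Any two distinct marks within distance $2L$ of $i$ are more than $2L$ time steps apart.
- (d) $\zeta_i(t)>1$ at some even time and at some odd time in $[n/3,2n/3]$.

By (G1) and (G2), at most $\rho N/(2L)$ nodes violate (a). Any other node violates one of (b)–(d) with probability $O(c^{16L}e^{-b})\le\rho/(4L)$. These events split into at most $c^{8L}$ independent families. By Hoeffding's inequality, except with exponentially small probability, $|F|\le\rho N/L$ and at most $\rho N/2$ nodes are marked at each time.

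The rest of the argument is deterministic. As before, $i$ is wrong at time $t$ if $\sigma_i(t)\ne\xi_i$. A node $i\notin F$ that is wrong at time $t$ must have had, at time $t-1$:

- at least one wrong input;
- at least two, if it is unmarked at $t$;
- at least three, if $\zeta_i(t)>1$.

**Enclosing the errors.** Start from $F$ together with the initially wrong nodes. Repeatedly add either a node with two links to the current set, or two adjacent nodes that each have a link to it. This adds at least $3/2$ links per node. By (G3), it stops at a set $U$ with $|U|\le4\rho N$.

Say that a set $V\supseteq F$ *confines from time $t_0$* if both of the following hold:

- every node outside $V$ has at most one link to $V$;
- for $t_0\le t\le n$, every node outside $V$ that is wrong at $t$ is marked at $t$ and has a wrong input in $V$ at $t-1$.

We show by induction on $t$ that $U$ confines from time 1. Let $i\notin U$ be wrong at $t$. Its wrong inputs outside $U$ are marked at $t-1$. If $i$ is marked, (c) excludes such inputs, so it has a wrong input in $U$. If $i$ is unmarked, it needs two wrong inputs. At most one lies in $U$, and by (c) at most one lies outside. The outside one has a link to $U$ by induction, which contradicts the construction of $U$.

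In particular, the distance from $\xi$ stays below $5\rho$.

**Removing leaves.** Suppose $V$ confines from time $t_0$. Let $V'$ be obtained by deleting the nodes of $V\setminus F$ that have at most one link within $V$. We claim that $V'$ confines from time $t_0+4$.

The condition on links is clear. Suppose a deleted node $v$ is wrong and unmarked at a time $t\ge t_0+3$. Then it has a wrong input $w\notin V$, marked at $t-1$. The only neighbour of $w$ in $V$ is $v$, so $v$ is wrong at $t-2$. By (c), $v$ is unmarked then. Repeating the argument gives a marked neighbour of $v$ at $t-3$, contrary to (c). Hence all wrong nodes outside $V'$ are marked from time $t_0+3$ on. From time $t_0+4$, (c) forces their wrong inputs to lie in $V'$.

Among the first $L$ rounds of deletion starting from $U$, one deletes at most $|U|/L$ nodes. Let $V$ be the set just before that round. It confines from time $4L+1$.

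**Decomposition into paths.** In this paragraph, degrees are taken within $V$ and implicit constants are absolute. The set $V$ has $O(\rho N/L)$ nodes that lie in $F$ or have degree at most one. By (G3), $\sum_V(\deg-2)\le2|V|/L$. The nodes of degree at least three therefore have total degree $O(\rho N/L)$.

Removing $F$ and all nodes of degree other than two leaves $O(\rho N/L)$ paths, together with cycles longer than $L$. Remove $O(\rho N/L)$ further nodes to cut these into paths of at most $L$ nodes. Finally remove the paths with fewer than three nodes.

The set $X\supseteq F$ of removed nodes has size $O(\rho N/L)$. We fix $L$ so that $|X|\le\rho N/2$. Every component of $V\setminus X$ is a path $v_1,\dots,v_\ell$ with $3\le\ell\le L$, whose nodes have exactly two neighbours in $V$.

**Recovery of a path.** By (d), choose $t_1\in[n/3,2n/3]$ with $\zeta_{v_1}(t_1)>1$. By (c), there is no other mark on or next to the path within $2L$ steps of $t_1$. During that period the neighbours of the path outside $V$ are correct.

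Thus $v_1$ has at most two wrong inputs, and is correct at $t_1$. During the same period, a path node with a correct neighbour on the path has at most one wrong input, and is correct one step later. It follows that all points of the parity class
$$\mathcal P=\{(v_j,t):t-t_1\equiv j-1\pmod2\}$$
are correct at times $t_1+L$ and $t_1+L+1$.

We show by induction that every later wrong point of $\mathcal P$ is marked. Suppose $(v,t)\in\mathcal P$ is wrong and unmarked, so that it has two wrong inputs at $t-1$. Any such input outside $X$ lies in $\mathcal P$ or outside $V$, and is therefore marked. By (c) there is at most one of these. Hence $v$ is an end of the path and has a wrong marked input $w\notin X$.

The node $w$ has no neighbour in $X$: either it is an interior node of the path, or $v$ is its only neighbour in $V$. Its own wrong input at time $t-2$ therefore lies in $\mathcal P$ or outside $V$, and is marked. This contradicts (c).

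Condition (d) supplies both parities of $t_1$. At time $n$, every wrong node is therefore marked or lies in $X$. There are at most $\rho N$ such nodes, which proves Lemma 4. ∎

## References

[1] A. Crisanti and H. Sompolinsky, *Phys. Rev. A* **36**, 4922 (1987); **37**, 4865 (1988).

[2] G. Iori and E. Marinari, *J. Phys. A* **30**, 4489 (1997).

[3] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, *Phys. Rev. Lett.* **78**, 350 (1997).

[4] M. Fruchart and V. Vitelli, *Nonreciprocal many-body physics*, arXiv:2602.11111.

[5] B. Derrida, E. Gardner and A. Zippelius, *Europhys. Lett.* **4**, 167 (1987).

[6] J. P. L. Hatchett, B. Wemmenhove, I. Pérez Castillo, T. Nikoletopoulos, N. S. Skantzos and A. C. C. Coolen, *J. Phys. A* **37**, 6201 (2004).

[7] I. Neri and D. Bollé, arXiv:0905.3260.

[8] K. Mimura and A. C. C. Coolen, *Parallel dynamics of disordered Ising spin systems on finitely connected directed random graphs with arbitrary degree distributions*, arXiv:0907.1699.

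[9] H. Gutfreund, J. D. Reger and A. P. Young, *J. Phys. A* **21**, 2775 (1988).

[10] S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi, *On the number of limit cycles in asymmetric neural networks*, arXiv:1810.09325.

[11] S. Hwang, E. Lanza, G. Parisi, J. Rocchi, G. Ruocco and F. Zamponi, *On the number of limit cycles in diluted neural networks*, arXiv:2001.00262.

[12] A. Treves and D. J. Amit, *J. Phys. A* **21**, 3155 (1988).

[13] Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591.

[14] D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[15] H. Finner, *Ann. Probab.* **20**, 1893 (1992).

[16] W. Krauth and M. Mézard, *J. Physique* **50**, 3057 (1989).

[17] T. E. Harris, *Proc. Cambridge Philos. Soc.* **56**, 13 (1960).

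[18] D. Achlioptas and Y. Peres, *J. Amer. Math. Soc.* **17**, 947 (2004).

[19] A. M. Frieze, *Discrete Math.* **81**, 171 (1990).

[20] B. Bollobás, *European J. Combin.* **1**, 311 (1980).

[21] C. Külske, *Commun. Math. Phys.* **239**, 29 (2003).

[22] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, de Gruyter (1988).
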